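\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\newcommand\rd{\mathrm{d}}
\newcommand\R{\mathbb{R}}
\newcommand\X{\mathcal{X}}
\newcommand\D{\mathcal{D}}
\newcommand\E{\mathcal{E}}
\newcommand\I{\mathcal{I}}
\newcommand\J{\mathcal{J}}
\newcommand\re{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf The Price of Linearity for Slow Reservoirs Driven by Sinusoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A reservoir computer forecasts a signal by feeding a trained readout back into a contracting system. Bizyaeva, Casta\~nos and Moreno showed that a nearly linear synchronization map with moderate readout weights can explain the accuracy of a linear readout. We show that these two requirements conflict, even for linear plants. We consider sums of sinusoids from a plant of dimension $n$, and reservoirs of any size that contract at least as fast as the plant oscillates and whose Jacobian is bounded by a sufficiently large constant. For persistently oscillating signals, the least loop gain that permits exact reconstruction is of order $n$ with a nonlinear readout and $n^2$ with a linear readout, both up to a factor $\log^2 n$. If the synchronization map is linear, it is $e^{\Theta(n)}$. For well-spread spectra, near-linearity certifies only an error polynomially small in the gain, until the gain is exponential in $n$. In contrast, when one tone dominates, designed tanh networks reach any accuracy at a fixed gain polynomial in $n$.
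\end{abstract}

\section{Introduction}

In \emph{reservoir computing (RC)}, a signal drives a fixed dynamical system, a readout is fitted to recover the signal from the state, and the readout then replaces the signal to produce forecasts \cite{jaeger}. Bizyaeva, Casta\~nos and Moreno \cite{bcm} identified contracting reservoirs with the output predictors \cite{janny} of Kazantzis-Kravaris-Luenberger (KKL) observer theory \cite{andrieu}. The two traditions put their nonlinearity in different places. KKL observers have linear dynamics and a nonlinear readout, while reservoirs have nonlinear dynamics and a linear readout.

As a partial explanation for the success of linear readouts, \cite[Prop.~V.1]{bcm} bounds their error in terms of the norm of the weights and the distance of the synchronization map from a linear map. The authors suggest tuning reservoirs to make this bound small. We ask how small it can be made, and how much is lost by aiming at linearity. We take the case that seems most favorable to the idea, a bank of harmonic oscillators of total dimension $n$ with a scalar output. We measure the weights by the loop gain $\Gamma$, the product of input and readout Lipschitz constants that enters the forecast bound of \cite{bcm}.

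Our main finding is that a linear readout is cheap, while a linear synchronization map is exponentially expensive. Consider reservoirs whose contraction rate is at least the highest plant frequency and whose Jacobian is bounded by a sufficiently large constant. If the signal oscillates persistently, the least gain for exact reconstruction obeys the following bounds.
\begin{center}
\begin{tabular}{lll}
Required to be linear & Lower & Upper\\ \hline
Nothing & $cn$ & $Cn\log^2 n$\\
Readout & $cn^2$ & $Cn^2\log^2 n$\\
Synchronization map & $ce^{cn}$ & $4^n$
\end{tabular}
\end{center}
The second row is the RC architecture, and the third includes the classical KKL architecture. Section~\ref{sec:lower} proves the lower bounds, which hold for any number of neurons. Section~\ref{sec:robust} treats nearly linear maps when the spectrum is well spread. Section~\ref{sec:upper} attains the polynomial upper bounds with at most $2n+4$ states. Section~\ref{sec:tanh} shows that, for signals with a dominant tone, tanh networks reach any accuracy at polynomial gain.

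\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_1$ the $\ell^1$ or $L^1$ norm, and $\|\cdot\|_{C^p}$ the largest supremum norm of the derivatives of order at most $p$. Positive constants $c,C$ may change between occurrences and never depend on the dimension of the plant or the reservoir. We write $a\lesssim b$ for $a\le Cb$.

\section{Slow Reservoirs and Oscillator Banks}

\subsection{The plant}
Let $m\ge2$ and $n=2m$. On $\mathbb{C}^m\cong\R^n$ consider
\begin{equation}
\dot x=Sx,\quad (Sx)_j=i\nu_jx_j,\quad y=h(x)=\sum_{j=1}^m\re x_j, \label{eq:plant}
\end{equation}
with $1\ge\nu_1>\dots>\nu_m>0$. The state lies on the torus $\X=\{x:|x_j|=a_j\}$, where $a_j>0$ and $\sum a_j\le1$. Thus $|y|,|\dot y|\le1$. The set of differences is
\[
\D=\X-\X=\{v:|v_j|\le2a_j\},
\]
and $S\D\subseteq\D$. The next two assumptions apply only where they are invoked.

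\begin{assumption}[Persistent Oscillation]\label{ass:osc}
There are $\gamma\in(0,1]$ and $T>0$ such that, in every closed time interval of length $T$, every output on $\X$ takes a value at least $\gamma$ and a value at most $-\gamma$.
\end{assumption}

\begin{assumption}[Spread Spectrum]\label{ass:spread}
There is $c_0\in(0,1]$ with $\nu_j-\nu_{j+1}\ge c_0/m$ and $a_j\ge c_0/m$ for all $j$.
\end{assumption}

Our \emph{running example} has $\nu_j=1-(j-1)/m$, $a_1=1-a_*$, and $a_j=a_*/(m-1)$ for $j\ge2$. Here $a_*\le1/100$ is the absolute constant of Proposition~\ref{prop:tanh}. Both assumptions hold with $\gamma=1/2$, $T=2\pi$ and $c_0=a_*$. They still hold if $\nu_2,\dots,\nu_m$ are slightly perturbed so that a single trajectory is dense in $\X$.

\subsection{Reservoirs and their loop gain}
A reservoir is a system $\dot r=g(r,u)$ with $r\in\R^{n_r}$, $u\in\R$, $g\in C^1$, and $L_u=\sup\|\partial_ug\|<\infty$. As in \cite{bcm}, we require
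\[
P\,\partial_rg+(\partial_rg)^\top P\preceq-\alpha I
\]
everywhere, for some $P\succ0$ and $\alpha>0$. Set $\lambda=\alpha/(2\lambda_{\max}(P))$ and $\kappa=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$. We call the reservoir \emph{$M$-slow} if
\[
\lambda\ge1\quad\text{and}\quad\sup\|\partial_rg\|\le M.
\]
Necessarily $M\ge1$. For example, the echo state network
\begin{equation}
\dot r=-2r+\tanh(Jr+Bu+\beta),\qquad\|J\|\le1, \label{eq:esn}
\end{equation}
is $3$-slow whatever its size, with $P=I$ and $L_u\le\|B\|$.

Each bounded input on $\R$ produces exactly one bounded solution \cite{pavlov}. For $u=h(x(t))$ we write this solution as $H(x(t))$, which defines the \emph{synchronization map} $H$ on $\X$. Contraction in the $P$-norm gives
\begin{equation}
\begin{gathered}
\|H(x)-H(x')\|\le\kappa L_u\,\J(x-x'),\\
\J(v):=\int_0^\infty e^{-s}|h(e^{-Ss}v)|\,\rd s.
\end{gathered}\label{eq:fading}
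\end{equation}
A readout is an $L_\omega$-Lipschitz map $\omega:\R^{n_r}\to\R$. It is \emph{exact} if $\omega\circ H=h$ on $\X$. This is Assumption~1.B of \cite{bcm}, and it yields perfect forecasts from synchronized states. The \emph{loop gain} is
\[
\Gamma=\kappa L_uL_\omega.
\]
Unlike $L_\omega$ alone, it is unchanged when $r$ is multiplied by a scalar.

\subsection{Earlier work on linear and nonlinear reservoirs}
For linear reservoirs driven by oscillators, Saqib and Padoan \cite{saqib} characterize exact linear readouts through a Sylvester equation and rational interpolation. Susman et al.\ \cite{susman} relate the learning of one sinusoid to the conditioning of the reservoir response. Ill-conditioning is well known for Sylvester equations with low-rank data \cite{beckermann} and for single-input pole placement \cite{mehrmann}. An exponential bound for linear reservoirs is therefore to be expected. Our contribution is its extension to nonlinear reservoirs with nearly linear $H$, together with the nearly matching polynomial bounds for general $H$. Nonlinear KKL dynamics were studied by Pachy et al.\ \cite{pachy}, who show benefits numerically. We know of no earlier proof of an exponential advantage in gain.

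Several of our tools are borrowed. The test signals adapt Newman's contour integral for M\"untz polynomials \cite{newman}. The upper bound uses an orthonormal filter cascade \cite{heuberger} and the principle of $N$-path filters, which realize band-pass filters by modulating low-pass ones \cite{franks}. Periodic controllers are also known to overcome some limits of time-invariant ones \cite{kpt}. Those devices have an external clock, whereas a contracting reservoir must obtain its clock from the signal. Section~\ref{sec:tanh} uses Fourier approximation in the style of Barron \cite{barron} and the path norm of \cite{neyshabur}.

\section{Three Lower Bounds on the Loop Gain}\label{sec:lower}

The three bounds use the same family of test signals. These have a small weighted past and vanish to a prescribed order at the present time.

\begin{lemma}[Test Signals]\label{lem:test}
Let $k\ge0$ and $d\ge1$, and choose any $(k+1)d$ of the oscillators. There is $v\in\mathbb{C}^m$ supported on them such that $h(S^jv)=0$ for $j<k$,
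\[
h((-S)^kv)=1,\qquad\J(v)\le(30/d)^{k+1}.
\]
\end{lemma}
\begin{proof}
First take $d$ oscillators, and let $\mu$ range over the $2d$ numbers $1\pm i\nu_j$. Define
\[
Q(\zeta)=\prod_\mu\frac{\zeta+\bar\mu}{\zeta-\mu},\quad
p_0(s)=\frac1{2\pi i}\oint\zeta^2Q(\zeta)e^{-\zeta s}\rd\zeta,
\]
integrating over the circle $|\zeta-4d|=4d$, which encloses every $\mu$. Then $p_0$ is a real-valued combination of the $e^{-\mu s}$. On the circle $|\zeta|^2=8d\re\zeta$, so for $\zeta\ne0$,
\[
\frac{|\zeta-\mu|}{|\zeta|}\ge|\mu|\re\Big(\frac1\mu-\frac1\zeta\Big)\ge\frac1{|\mu|}-\frac{|\mu|}8\ge\frac12.
\]
Consequently
\[
\Big|\frac{\zeta+\bar\mu}{\zeta-\mu}\Big|^2=1+\frac{4\re\zeta}{|\zeta-\mu|^2}\le1+\frac2d,
\]
and $|Q|\le e^2$. Integrating first in $s$ gives $\int_0^\infty|p_0|\le32e^2d^2$.

The value $p_0(0)$ is the coefficient of $\zeta^{-3}$ in the expansion
\[
Q(\zeta)=\exp\Big(\frac{2\sum\mu}{\zeta}+\frac{2\sum\mu^3}{3\zeta^3}+\cdots\Big).
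\]
Since $\sum\mu=2d$ and $\re\mu^3\ge-2$, we obtain $p_0(0)\ge\frac{32}3d^3-\frac83d\ge8d^3$. Hence $p_0/p_0(0)$ has $L^1$ norm at most $4e^2/d<30/d$.

Now split the chosen oscillators into $k+1$ groups of size $d$, and let $p$ be the convolution on $[0,\infty)$ of the corresponding normalized functions. Then $\|p\|_1\le(30/d)^{k+1}$. The Laplace transform of $p$ has simple poles and behaves as $\zeta^{-k-1}$ at infinity. Thus $e^sp(s)=h(e^{-Ss}v)$ for some $v$ with the required support, and $e^sp(s)=s^k/k!+O(s^{k+1})$.
\end{proof}

From now on let $d_M=\lceil60M\rceil$.

\begin{proposition}[Gain Required for Exact Readout]\label{prop:lower}
Let an $M$-slow reservoir of any dimension, driven by \eqref{eq:plant}, have an exact readout $\omega$.

\noindent\textbf{A.} In all cases, $\Gamma\ge m/30$.

\noindent\textbf{B.} If $\omega$ is linear, then $\Gamma\ge\lfloor m/2\rfloor^2/(900M)$.

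\noindent\textbf{C.} If $H(x)=\Pi x$ on $\X$ for a matrix $\Pi$, and $m\ge d_M$, then $\Gamma\ge2^{\lfloor m/d_M\rfloor}$.
\end{proposition}
\begin{proof}
A small multiple of any $v$ lies in $\D$, so homogeneous inequalities proved for $v=x-x'$ hold for all $v$.

A. Exactness and \eqref{eq:fading} give $|h(v)|\le\Gamma\J(v)$. Apply Lemma~\ref{lem:test} with $k=0$ and $d=m$.

B. Write $\omega(r)=Wr$. Differentiating $h=WH$ along trajectories gives $h(Sx)=Wg(H(x),h(x))$. If $h(x)=h(x')$, the two inputs to $g$ agree. Therefore
\[
h(v)=0\ \Longrightarrow\ |h(Sv)|\le M\Gamma\J(v).
\]
Apply the lemma with $k=1$ and $d=\lfloor m/2\rfloor$.

C. Here $\Pi Sx=g(\Pi x,h(x))$, so $h(v)=0$ implies $\|\Pi Sv\|\le M\|\Pi v\|$. Take $v$ from the lemma with $d=d_M$ and $k+1=\lfloor m/d_M\rfloor$. Then
\[
1\le L_\omega\|\Pi S^kv\|\le L_\omega M^k\|\Pi v\|\le\Gamma M^k(2M)^{-k-1},
\]
and hence $\Gamma\ge2^{k+1}$.
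\end{proof}

Part C covers every $M$-slow linear reservoir $\dot r=Ar+Bu$, with any Lipschitz readout. Exponential gain is also sufficient. Consider the $3$-slow chain
\begin{equation}
\dot r_1=-2r_1+u,\quad\dot r_j=-2r_j+r_{j-1}\quad(2\le j\le k). \label{eq:chain}
\end{equation}
If $p$ is a real monic polynomial with roots $s_1,\dots,s_k$ in the closed unit disc, then
\[
\frac{p(s)}{(s+2)^k}=\prod_{l}\Big(1-\frac{2+s_l}{s+2}\Big)=1-\sum_j\frac{W_j}{(s+2)^j}
\]
with $\|W\|\le4^k$. This is the transfer function from $u$ to $u-Wr$. Choosing $p(s)=\prod_j(s^2+\nu_j^2)$ gives an exact linear readout with $\Gamma\le4^n$.

\section{What Near-Linearity Can Certify}\label{sec:robust}

We now allow $H$ to be only approximately linear and $\omega$ to be inexact. For $\Pi\in\R^{n_r\times n}$ define, with suprema over $\X$,
\begin{gather*}
E=\sup\|H(x)-\Pi x\|,\quad\eta=\sup|h(x)-\omega(\Pi x)|,\\
\rho(x)=\Pi Sx-g(\Pi x,h(x)),\quad R=\sup\|\rho(x)\|.
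\end{gather*}
Proposition~V.1 of \cite{bcm} shows that $E\le\kappa R/\lambda$, and bounds the least squares training error by $\eta+\kappa R\|W\|/\lambda$ for any comparison readout $\omega(r)=Wr$. That expression is at least
\[
\E=\eta+L_\omega E.
\]
We bound $\E$ itself from below, so the conclusion would survive any better estimate of $E$.

\begin{proposition}[Limit of Near-Linearity]\label{prop:robust}
Let Assumption~\ref{ass:spread} hold and let $2\le G\le2^{m/(6d_M)}$. For every $M$-slow reservoir, every readout with $\Gamma\le G$, and every $\Pi$,
\[
\E\ge G^{-C},
\]
where $C$ depends only on $M$ and $c_0$.
\end{proposition}
\begin{proof}
We may assume $\E\le1$.

\emph{Step 1: a small gap forces a small residual.} By \eqref{eq:fading},
\begin{equation}
\|\Pi v\|\le\kappa L_u\J(v)+2E,\qquad v\in\D. \label{eq:Pi}
\end{equation}
For $x\in\X$, both $2Sx$ and $2S^2x$ lie in $\D$, and $\J\le2$ on $\D$. Along a trajectory it follows that
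\[
\|\dot\rho\|\le K:=(1+M)(\kappa L_u+E)+L_u,
\]
and $L_\omega K\le4MG$. The difference $\Delta=H(x)-\Pi x$ satisfies $\|\dot\Delta+\rho\|\le ME$. Integrating over $[0,\tau]$ gives
\[
\tau\|\rho(x(0))\|\le2E+ME\tau+K\tau^2/2.
\]
Optimizing $\tau$ yields $R\le ME+2\sqrt{EK}$, and so
\begin{equation}
L_\omega R\le5M\sqrt{G\E}. \label{eq:R}
\end{equation}

\emph{Step 2: a test signal that fits in $\D$.} Put $k=\lceil\log_2G\rceil$ and $N=(k+1)d_M$. Then $N\le3d_M\log_2G\le m/2$. Let $\ell=\lfloor m/(2N)\rfloor\ge m/(4N)$. For each $l=1,\dots,\ell$, apply Lemma~\ref{lem:test} with $d=d_M$ to the oscillators $l,l+\ell,\dots,l+(N-1)\ell$. These indices are at most $m/2$. By Assumption~\ref{ass:spread} their frequencies are at least $c_0/2$, and the $2N$ exponents $\mu$ are separated by at least $c_0/(4N)$.

Write $p(s)=\sum_\mu c_\mu e^{-\mu s}$ as in the lemma, and let $\hat p$ be its Laplace transform. Since $\|p\|_1\le1$, the function $\hat p(\zeta)\prod_\mu(\zeta+\mu)/(\zeta-\bar\mu)$ has modulus at most one on the imaginary axis. It is analytic in the left half-plane and vanishes at infinity. The maximum principle at $\zeta=-\mu$ gives
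\[
|c_\mu|\prod_{\mu'\ne\mu}|\mu'-\mu|\le3^{2N}.
\]
For some $j$, the product is at least
\[
\Big(\frac{c_0}{4N}\Big)^{2N-1}j!\,(2N-1-j)!\ge\Big(\frac{c_0}{8e}\Big)^{2N-1}.
\]
Thus each of the $\ell$ test vectors has entries at most $C^N$. Their supports are disjoint, so their average has entries at most $4NC^N/m$. Since $a_j\ge c_0/m$, multiplying the average by some $\delta\ge G^{-C}$ gives $v\in\D$ with $h(S^jv)=0$ for $j<k$,
\[
|h(S^kv)|=\delta,\qquad\J(v)\le\delta(2M)^{-k-1}.
\]

\emph{Step 3: iteration.} For $w\in\D$ we have $|h(w)|\le L_\omega\|\Pi w\|+2\eta$. If also $h(w)=0$, then $\|\Pi Sw\|\le M\|\Pi w\|+2R$. Together with \eqref{eq:Pi} and \eqref{eq:R}, these give
\begin{align*}
\delta&\le L_\omega M^k\big(\|\Pi v\|+2kR\big)+2\eta\\
&\le\delta/2+2M^k(1+5kM)\sqrt{G\E}.
\end{align*}
Since $k\le2\log_2G$, the claim follows.
\end{proof}

For $M\ge3$ and $G\ge4$, only the exponent $C$ can be improved. Indeed, the chain \eqref{eq:chain} with $p(s)=s^k$ and $k=\lfloor\log_4G\rfloor$ has $\Gamma\le G$, $E=R=0$ and $\eta\le2^{-k}\le2G^{-1/2}$. In the stated range, the best error that near-linearity certifies is thus a power of the gain. We next show that the true error can be zero long before the end of that range.

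\section{Nonlinear Reservoirs Need Only Polynomial Gain}\label{sec:upper}

The construction starts from a linear filter whose gain is small but whose state rotates fast. We store that state in a rotating frame, where it obeys slow dynamics. The frame needs an exact clock. A leaky neuron that receives no drive decays exactly exponentially, so its logarithm provides one. We use two such neurons, and recharge each while the other keeps time.

\begin{proposition}[Nearly Optimal Slow Reservoirs]\label{prop:upper}
Let Assumption~\ref{ass:osc} hold and let $M\ge20/\gamma$. There are smooth $M$-slow reservoirs with $P=I$ that have

\noindent\textbf{A.} $2n+3$ states and an exact smooth readout with $\Gamma\le Cn\log^2n$;

\noindent\textbf{B.} $2n+4$ states and an exact linear readout with $\Gamma\le Cn^2\log^2n$.

\noindent The constant $C$ depends only on $\gamma$ and $T$. If $\sum_{j\ge2}a_j\le1/m$, the logarithms can be omitted.
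\end{proposition}
\begin{proof}
\emph{Step 1: fast filters.} Take any $k$ of the frequencies. Let $b\in\R^{2k}$ consist of $k$ copies of $b_0=(2,0)^\top$. Let $F$ be block lower triangular, with all blocks below the diagonal equal to $2b_0b_0^\top$ and with diagonal blocks
\[
\begin{pmatrix}2&-(4+\nu_j^2)^{1/2}\\(4+\nu_j^2)^{1/2}&-2\end{pmatrix}.
\]
Then $F=\Omega-2I+bb^\top$, where $\Omega$ is skew-symmetric, $\|\Omega\|\le4k$, and $\|b\|^2=4k$. The filter $\dot w=(\Omega-2I)w+be$ with output $e-b^\top w$ has transfer function
\begin{equation}
\frac{\det(sI-F)}{\det((s+2)I-\Omega)}=\frac{\prod_j(s^2+\nu_j^2)}{\det((s+2)I-\Omega)}. \label{eq:fast}
\end{equation}
It removes the chosen tones, and its modulus is at most $4^{-k}$ at $s=i\nu$ for $|\nu|\le1$.

Now fix $k=\lceil\log_4m\rceil$. Cascade a filter for the first $k$ frequencies with one for the remaining $m-k$. In steady state, with $e_0=y$,
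\[
\dot w_l=(\Omega_l-2I)w_l+b_le_{l-1},\quad e_l=e_{l-1}-b_l^\top w_l
\]
for $l=1,2$. We have $|e_1|\le1/m$ and $e_2=0$. If $\sum_{j\ge2}a_j\le1/m$, these facts already hold with $k=1$, and we use that value instead. Put $\epsilon_1=1$ and $\epsilon_2=1/m$. Then
\[
\tfrac{\rd}{\rd t}\|w_l\|^2+4\|w_l\|^2=2e_{l-1}(e_{l-1}-e_l)\le4\epsilon_l^2.
\]
Hence
\begin{equation}
\|w_l\|,\,|e_{l-1}|\le\epsilon_l,\qquad y=b_1^\top w_1+b_2^\top w_2. \label{eq:small}
\end{equation}

\emph{Step 2: two clocks.} Choose a smooth $\varphi:\R\to[0,1]$ that equals $0$ on $(-\infty,\gamma/8]$ and $1$ on $[\gamma/4,\infty)$. Introduce three states,
\begin{equation}
\dot z=\tfrac2\gamma(u-z),\qquad\dot q_\pm=-2q_\pm+2\varphi(\pm z). \label{eq:clock}
\end{equation}
In steady state with $u=y$, we have $|\dot z|\le1$ and therefore $|z-y|\le\gamma/2$. By Assumption~\ref{ass:osc}, each interval $[t-T,t]$ contains a time $t'$ with $z(t')\ge\gamma/2$. Then $\varphi(z)=1$ on $[t'-\gamma/4,t']$. The same holds for $-z$, so
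\[
q_0:=e^{-2T}(1-e^{-\gamma/2})\le q_\pm\le1.
\]
Let $t_\pm$ be a smooth globally Lipschitz function of $q_\pm$ that equals $-\frac12\log q_\pm$ on $[q_0,1]$. Choose a smooth $\vartheta(z)$ that equals $0$ for $z\le-\gamma/8$ and $\pi/2$ for $z\ge\gamma/8$, with $|\vartheta'|\le8/\gamma$. In steady state, $\dot t_+=1$ whenever $\cos\vartheta\ne0$, and $\dot t_-=1$ whenever $\sin\vartheta\ne0$.

\emph{Step 3: the rotating frame.} As functions of $(z,q)$, define
\begin{gather*}
V_l=\begin{pmatrix}\cos\vartheta\,e^{-\Omega_lt_+}\\ \sin\vartheta\,e^{-\Omega_lt_-}\end{pmatrix},\\
Z_l=\begin{pmatrix}0&-e^{\Omega_l(t_--t_+)}\\e^{\Omega_l(t_+-t_-)}&0\end{pmatrix}.
\end{gather*}
Then $V_l^\top V_l=I$, and $Z_l$ is skew-symmetric and orthogonal. By Step~2, $\dot V_l=-V_l\Omega_l+\dot\vartheta Z_lV_l$ in steady state. Thus $\xi_l=V_lw_l$ satisfies
\begin{equation}
\dot\xi_l=-2\xi_l+\dot\vartheta Z_l\xi_l+V_lb_le_{l-1}. \label{eq:frame}
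\end{equation}

\emph{Step 4: a global vector field.} Choose a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ with compact support, $\chi=1$ on $[0,1]$, and $|t\chi'(t)|\le\gamma/32$. This is possible because $\int_1^\infty\rd t/t=\infty$. For scalar or vector arguments put $s_l(\xi)=\chi(\|\xi\|/\epsilon_l)\xi$. Then $\|s_l\|\lesssim\epsilon_l$ and $\|Ds_l\|\le1$, and $Ds_l$ is within $\gamma/32$ of a multiple of the identity. Let $\psi$ be smooth and Lipschitz, with $|\psi|\le2$ and $\psi(t)=t$ on $[-1,1]$. Define
\begin{gather*}
\sigma=\vartheta'(z)\,\psi\big(\tfrac2\gamma(u-z)\big),\qquad\hat w_l=V_l^\top s_l(\xi_l),\\
\hat e_0=u,\qquad\hat e_1=u-b_1^\top\hat w_1.
\end{gather*}
The reservoir consists of \eqref{eq:clock} and
\begin{align*}
\dot\xi_l&=-2\xi_l+\sigma Z_ls_l(\xi_l)+V_lb_ls_l(\hat e_{l-1}),\quad l=1,2,\\
\dot{\hat y}&=-2\hat y+\textstyle\sum_lb_l^\top(\Omega_l\hat w_l+b_l\hat e_{l-1}).
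\end{align*}
By \eqref{eq:small} and \eqref{eq:frame}, the signals $\xi_l=V_lw_l$ and $\hat y=y$ form a bounded solution for $u=y$, because all cutoffs act there as the identity. For part A we omit $\hat y$ and read out $\omega=b_1^\top\hat w_1+b_2^\top\hat w_2$. For part B we read out $\hat y$.

\emph{Step 5: scaling.} In the order $(z,q,\xi_1,\xi_2,\hat y)$ the Jacobian is block lower triangular. Its diagonal blocks are $-2/\gamma$, $-2I$, the two blocks $-2I+\sigma Z_lDs_l$, and $-2$. Since $|\sigma|\le16/\gamma$ and $Z_l$ is skew-symmetric, each has symmetric part at most $-\frac32I$ and norm at most $18/\gamma$.

The derivatives of $V_l$ and $Z_l$ in $(z,q)$ are $\lesssim k$ for $l=1$ and $\lesssim m$ for $l=2$. Because $\|s_l\|\lesssim\epsilon_l$, those of $\hat w_1$ and $\hat w_2$ are $\lesssim k$ and $\lesssim1$. The derivatives of $\sigma$ and $\dot q$ are $\lesssim1$. The product rule and $k\le m$ now give the following global bounds, up to constants, on the derivative of each row with respect to each column.
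\[
\begin{array}{c|cccc}
&u&(z,q)&\xi_1&\xi_2\\ \hline
\dot\xi_1&k^{1/2}&k^{3/2}&&\\
\dot\xi_2&m^{1/2}&m^{1/2}k^{3/2}&(mk)^{1/2}&\\
\dot{\hat y}&m&m^{3/2}k&mk^{1/2}&m^{3/2}\\
\omega&0&m^{1/2}k&k^{1/2}&m^{1/2}
\end{array}
\]
For $\Lambda\ge1$, take as the reservoir state
\[
r=\Big(z,\ \frac q\Lambda,\ \frac{\xi_1}{\Lambda^2k^{3/2}},\ \frac{\xi_2}{\Lambda^3m^{1/2}k^2},\ \frac{\hat y}{\Lambda^4m^2k^2}\Big).
\]
The diagonal blocks are unchanged, and every off-diagonal block becomes $\lesssim1/\Lambda$. Fix $\Lambda$, depending only on $\gamma$ and $T$, so that the off-diagonal part has norm at most $1/2$. The reservoir is then $(20/\gamma)$-slow with $P=I$ and $L_u\lesssim1$. By uniqueness, the bounded solution of Step~4 is $H(x(t))$, so both readouts are exact. In the variable $r$ their Lipschitz constants are $\lesssim mk^2$ and $\lesssim m^2k^2$, respectively.
\end{proof}

Ordinary regression finds a readout as good as the one in part B. Given synchronized data with full support on $\X$, the minimum-norm least squares readout is exact, and its norm is no larger than that of ours. In the running example with $M=40$ and $n$ large, a linear readout therefore has error zero at gain $Cn^2\log^2n$. At the same gain, Proposition~\ref{prop:robust} keeps the expression in \cite[Prop.~V.1]{bcm} above $n^{-C}$ for every $40$-slow reservoir.

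The bound on the Jacobian is essential to this separation. The filter \eqref{eq:fast} with $k=m$ is an exact linear reservoir with $\Gamma=4m$ and Jacobian norm at most $4m+2$. Nonlinearity thus replaces internal dynamics whose speed grows with $n$.

\section{Tanh Networks Avoid the Exponential Gain}\label{sec:tanh}

The preceding reservoir has specially chosen nonlinearities. We now show that the standard architecture \eqref{eq:esn} also reaches arbitrary accuracy at polynomial gain, provided one tone dominates.

\begin{proposition}[Arbitrary Accuracy at Fixed Gain]\label{prop:tanh}
There are absolute constants $a_*\in(0,1/100]$ and $C$ with the following property. If $\nu_1=1$ and $a_1\ge1-a_*$, then for every $\varepsilon>0$ there are a network \eqref{eq:esn} and a row vector $W$ with
\[
\|B\|\,\|W\|\le n^C,\qquad\sup_{x\in\X}|WH(x)-h(x)|\le\varepsilon.
\]
\end{proposition}
\begin{proof}
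Write $(\I\phi)(t)=\int_{-\infty}^te^{-2(t-s)}\phi(s)\rd s$, and let $\mathcal V$ be the shift-invariant space spanned by the $\cos\nu_jt$ and $\sin\nu_jt$.

\emph{Step 1: two kernels.} We use Erd\'elyi's inequality \cite[Thm.~9.1]{erdelyi}: if $f(t)=\sum_{j=1}^nc_je^{i\lambda_jt}$ with real $\lambda_j$, then
\[
\max_{[0,1]}|f'|\le C\Big(n^5+\sum\lambda_j^2\Big)^{1/2}\max_{[0,1]}|f|.
\]
Let $U$ be $(-0.1,0)$ or $(0,0.1)$. After rescaling, $\sup_U|\dot Y|\le n^C\sup_U|Y|$ for $Y\in\mathcal V$. Hence $Y$ keeps one sign, and at least half its largest modulus, on a subinterval of length $n^{-C}$. A bump on this subinterval gives $\phi\in C_c^\infty(U)$ with $\|\phi\|_{C^{18}}\le1$ and $\int\phi Y\ge n^{-C}\sup_U|Y|$. Also $|\dot Y(0)+2Y(0)|\le n^C\sup_U|Y|$. Convex separation in the finite-dimensional dual of $\mathcal V$ therefore gives smooth kernels $k_-$ and $k_+$, compactly supported in $(-0.1,0)$ and $(0,0.1)$, with $\|k_\pm\|_{C^{18}}\le n^C$ and
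\[
\int k_\pm Y=\dot Y(0)+2Y(0),\qquad Y\in\mathcal V.
\]
Put $K(\tau)=e^{-2\tau}(k_--k_+)(\tau)$.

\emph{Step 2: an exact three-layer formula.} After a time shift, $|y(t)-\cos t|\le2a_*$. Let $\varphi$ be smooth, zero on $(-\infty,0.8]$ and positive elsewhere. Set $q=\I\varphi(y)$ and $\theta=-\frac12\log q$. The signal $q$ is within $O(a_*)$ of the positive periodic function $\I\varphi(\cos)$. For small $a_*$, it stays in a fixed compact subset of $(0,\infty)$, and $|\theta(t+2\pi l)-\theta(t)|\le0.05$ for all integers $l$. Moreover $\dot\theta=1$ on each interval
\[
U_l=\{s\in[2\pi l,2\pi(l+1)]:\cos s\le0.75\}.
\]
Let $\chi$ be smooth, equal to $1$ on $(-\infty,0.5]$ and to $0$ on $[0.7,\infty)$. Then $\chi(y)=0$ outside the $U_l$. We claim that whenever $y(t)\le0.25$,
\begin{multline}
\dot y(t)+2y(t)\\=\int_{-\infty}^te^{-2(t-s)}\chi(y(s))\,y(s)K(\theta(s)-\theta(t))\,\rd s. \label{eq:pass}
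\end{multline}
We may assume $t\in U_0$. On $U_l$ we have $\theta(s)-\theta(t)=s-t_l$, where $|t_l-t-2\pi l|\le0.05$ and $t_0=t$. If $|s-t_l|\le0.1$, then $\cos s\le0.42$, so $s\in U_l$ and $\chi(y(s))=1$. For $l<0$, the interval $U_l$ thus contributes
\[
e^{-2(t-t_l)}\int(k_--k_+)(\tau)\,y(t_l+\tau)\,\rd\tau=0.
\]
On $U_0$ the integration stops at $\tau=0$, so only $k_-$ contributes. This proves \eqref{eq:pass}.

Expand $K(\tau)=\sum_{j\in\mathbb Z}K_je^{ij\varpi\tau}$ in a Fourier series on a fixed interval that contains $[-1,1]$ and all differences of $\theta$. Choose a smooth $\zeta$ with $\zeta(u)+\zeta(-u)=1$ and $\zeta=0$ on $[0.25,\infty)$. Define
\begin{gather*}
\xi_j=\I\big(\chi(y)\,y\,e^{ij\varpi\theta}\big),\\
\mathcal F[y]=\re\sum_jK_j\,\I\big(\zeta(y)e^{-ij\varpi\theta}\xi_j\big).
\end{gather*}
By \eqref{eq:pass}, $\mathcal F[y]=\I(\zeta(y)(\dot y+2y))$. Since $-y$ is also an output on $\X$, we obtain $y=\mathcal F[y]-\mathcal F[-y]$. This formula has three layers. Each applies $\I$ to smooth functions of at most four real variables, which range over fixed boxes. The functions with index $j$ have $C^8$ norm $\lesssim(1+|j|)^8$.

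\emph{Step 3: tanh units.} Define the \emph{cost} of a sum $\sum_lc_l\tanh(w_l^\top\xi+\beta_l)$ as $\sum_l|c_l|\,\|w_l\|_1$. We claim that, on such a box, a smooth function $\Psi$ is a uniform limit of sums with cost $\lesssim\|\Psi\|_{C^8}$.

First let $\psi_0\in C_c^\infty(\R)$. Put $G_a(t)=\frac a2\operatorname{sech}^2(at)$ and $\psi_{l+1}=\psi_l-\psi_l*G_{4^l}$. Since $G_a$ is an even probability density with variance $\lesssim a^{-2}$,
\[
\|\psi_{l+1}'\|_1\lesssim16^{-l}\|\psi_l'''\|_1\le8^{-l}\|\psi_0'''\|_1.
\]
In particular $\psi_l\to0$ uniformly, so $\psi_0=\frac12\sum_l\psi_l'*\tanh(4^l\,\cdot)$. Truncation and Riemann sums approximate $\psi_0$ at cost $\lesssim\sum_l4^l\|\psi_l'\|_1\lesssim\|\psi_0'\|_1+\|\psi_0'''\|_1$. A plane wave with frequency vector $w$ therefore costs $\lesssim(1+\|w\|)^3$ on the box. Expanding a periodic extension of $\Psi$ in a Fourier series proves the claim, because $(1+\|w\|)^{-5}$ is summable on a lattice of dimension at most four.

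Truncate the sum over $j$, and replace each function in Step~2 by such an approximation on a slightly larger box. Every term $\I\tanh(\cdot)$ is a neuron of the form \eqref{eq:esn}. By uniform continuity we obtain a finite three-layer network with error below $\varepsilon$ on $\X$, although $\|J\|$ is not yet controlled. Its \emph{path norm} is the sum, over all paths from input to output, of the products of the absolute weights. Costs multiply along the layers, so the path norm is
\[
\lesssim\sum_j|K_j|(1+|j|)^{16}\lesssim\|K\|_{C^{18}}\le n^C,
\]
independently of $\varepsilon$.

\emph{Step 4: balancing.} After an arbitrarily small perturbation, all entries of $B$ and $W$ are nonzero. With absolute values taken entrywise, $|J|^3=0$, and the vectors
\[
p=(I-2|J|)^{-1}|B|,\quad p'=(I-2|J|^\top)^{-1}|W|^\top
\]
are positive. The number $\mathcal P=|W|p=p'^\top|B|$ is at most four times the path norm. Let $D=\operatorname{diag}\sqrt{p_l'/p_l}$. Since $|J|p\le p/2$ and $|J|^\top p'\le p'/2$, Schur's test with weights $\sqrt{p_lp_l'}$ gives $\|DJD^{-1}\|\le1/2$. Since $p\ge|B|$ and $p'\ge|W|^\top$, both $\|DB\|^2$ and $\|WD^{-1}\|^2$ are at most $\mathcal P$.

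Replace neuron $l$ by $N_l$ identical copies and divide its outgoing weights by $N_l$. The output is unchanged. With $D_N=\operatorname{diag}\sqrt{N_l}$, the new matrices have norms $\|D_NJD_N^{-1}\|$, $\|D_NB\|$ and $\|WD_N^{-1}\|$. Choosing integers $N_l$ nearly proportional to $p_l'/p_l$ gives $\|J\|\le1$ and $\|B\|\|W\|\le2\mathcal P$ for the new network.
\end{proof}

The closed loop has Lipschitz constant at most $3+n^C$, whatever the value of $\varepsilon$. By the Gronwall estimate of \cite[Prop.~IV.1]{bcm}, forecasts from synchronized states therefore converge on every fixed horizon as $\varepsilon\to0$, with no increase in gain.

\section{Discussion}

For slow reservoirs driven by persistently oscillating sums of sinusoids, it matters where the nonlinearity is placed. Requiring a linear readout raises the necessary gain by a factor of about $n$, while requiring a linear synchronization map raises it exponentially. The sufficient condition of \cite{bcm} remains valid, but in our running example it cannot recognize the reservoirs that are exact at moderate gain.

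Several questions remain. A factor $\log^2n$ separates the polynomial bounds, unless the tones after the first have total amplitude at most $1/m$. For tanh networks we have not bounded the number of neurons or optimized the exponent. We make no claim about transverse stability of the closed loop. Finally, the lower bounds apply to random slow reservoirs, but our constructions are designed with knowledge of the frequencies. We do not know whether strongly driven random networks also attain polynomial gain.

\end{document}
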